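# Adaptation Helps on Quadratically Constrained Two-way Adversarial Channels: The Symmetric Capacity for Equal Powers and a Common Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Two full-duplex users, each of power $P$, exchange messages in the presence of a jammer of power $N$. The jammer causally observes the sum of their signals and adds a signal of his own, and both users hear the same output. Let $\mathsf{SNR}=P/N$. Zhang, Vatedka and Jaggi studied codes that ignore the output while transmitting. They showed that such codes cannot exceed the rate $\frac12\log(\frac12+\mathsf{SNR})$, and have no positive rate when $\mathsf{SNR}<4/3$.

We allow the users to adapt to what they hear, and we determine the symmetric capacity at every $\mathsf{SNR}$, under average error probability and with no shared key. It is zero for $\mathsf{SNR}\le1$. It equals $\frac12\log\frac{\sqrt{1+16\,\mathsf{SNR}}-1}{2}$ for $1<\mathsf{SNR}\le(2+\sqrt5)/4\approx1.059$. Above this point it equals
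$$\tfrac12\log\Big(\tfrac12+\mathsf{SNR}+\tfrac1{16\,\mathsf{SNR}}\Big),$$
and the capacity region is a square. Adaptation therefore strictly increases the symmetric capacity whenever $\mathsf{SNR}>1$, although it is useless on the two-way channel with Gaussian noise. The code uses no lattices. It keeps from the jammer only which user plays which part.

## I. Introduction

Alice and Bob talk to each other at the same time over a wireless medium. A jammer, James, hears the superposition $z=x_A+x_B$ of their signals. He adds a signal $s$, and both users receive $y=z+s$. Over $n$ channel uses, each user may spend energy $nP$ and James may spend $nN$.

Zhang, Vatedka and Jaggi [1] introduced this quadratically constrained two-way adversarial channel, following the finite-field model of Jaggi and Langberg [2]. They showed that James can limit each user to the rate $\frac12\log(\frac12+P/N)$ by cancelling part of $z$ and adding noise. They approached this rate at high SNR with expurgated lattice codes. They also showed that no positive rate is possible when $N>3P/4$, and asked what happens at low SNR.

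In [1] each user fixes a whole codeword in advance. A full-duplex user, however, listens while she transmits, and Shannon's definition of a two-way channel [3] lets each symbol depend on everything she has heard. With Gaussian noise this freedom is worthless, by a theorem of Han [4]; see [5] for networks with the same property. It is natural to ask whether it is also worthless against James.

In this paper we show that it is not, and we compute exactly how much it is worth when the users have equal powers and a common output. Listening lets the users correlate their signals. Correlated signals add coherently, which makes them more expensive for James to cancel. This moves the zero-rate threshold to $P=N$ and raises the capacity at every $P>N$.

The channel is an arbitrarily varying channel. Its point-to-point relatives have been studied for an oblivious jammer [6], a myopic jammer [7] and a causal jammer [8]. A two-way jamming game with a squared-error payoff appears in [9]. We know of no earlier capacity result for adaptive codes on the channel of [1].

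## II. Overview of our results and techniques

### A. Overview of results

Throughout, both users have power $P$, both hear the same output, James is causal, and the error probability is averaged over messages. Section VI gives the formal model. Let $\mathsf{SNR}=P/N$ and $\lambda_0=(2+\sqrt5)/4$, and define
$$
C(\lambda)=\begin{cases}
0,&\lambda\le1,\\[1mm]
\frac12\log\frac{\sqrt{1+16\lambda}-1}{2},&1<\lambda\le\lambda_0,\\[1mm]
\frac12\log\big(\frac12+\lambda+\frac1{16\lambda}\big),&\lambda\ge\lambda_0 .
\end{cases}
$$

**Theorem 1 (Achievability).** If $\mathsf{SNR}>1$, every rate pair with $R_A,R_B<C(\mathsf{SNR})$ is achievable by adaptive codes, without shared randomness.

**Theorem 2 (Converse).** If $\mathsf{SNR}>1$, every achievable pair satisfies $R_A+R_B\le2C(\mathsf{SNR})$. If $\mathsf{SNR}\ge\lambda_0$, it also satisfies $\max\{R_A,R_B\}\le C(\mathsf{SNR})$.

**Theorem 3 (Converse).** If $\mathsf{SNR}\le1$, neither user can achieve a positive rate.

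**Corollary 4 (Capacity).** At every $\mathsf{SNR}$, the symmetric capacity is $C(\mathsf{SNR})$ and the sum capacity is $2C(\mathsf{SNR})$. Outside the interval $1<\mathsf{SNR}<\lambda_0$, the capacity region is $[0,C(\mathsf{SNR})]^2$.

For every $\lambda>1$ we have $C(\lambda)>\frac12\log(\frac12+\lambda)$. On the middle branch this inequality reduces to $(2\lambda-1)(2\lambda-3)<0$. The bounds of [1] for non-adaptive codes remain valid against a causal jammer (Section IX-E). Adaptation therefore strictly increases the symmetric capacity at every $\mathsf{SNR}>1$. For $1<\mathsf{SNR}<4/3$, it raises the capacity from zero to more than $0.32$ bits per channel use in each direction.

### B. Overview of proof techniques and related work

*1) Proof techniques for lower bound.* We first let James know everything, but charge the users only for their total energy. Each user repeatedly sends an amplified estimation error, as in the Schalkwijk–Kailath scheme [10], and one of them alternates signs, as in Ozarow's scheme [12]. This suffices for $\mathsf{SNR}\le\lambda_0$.

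At higher SNR that recursion makes the two signals too correlated. We remove the excess correlation by exchanging Wyner–Ziv descriptions [13] of the signals. The descriptions are carried by a copy of the protocol itself, and each bit spent on them yields one more message bit. Iterating this construction converges to $C(\mathsf{SNR})$.

An omniscient James can still place most of the energy burden on one of the two roles. The users therefore assign the roles secretly, afresh in each of many epochs. Since James sees only $x_A+x_B$, he cannot tell who holds which role, and the burden averages out.

Several ingredients are borrowed. Obtaining a secret from anonymity is an idea of Alpern and Schneider [17], and active adversaries are considered in [18]. Lemma 8 is a form of the linear feedback scheme for energy-bounded noise in Houri, Merhav and Sabag [11]. That paper also uses signs unknown to the noise to control power on a point-to-point channel, an idea it credits to Lomnitz and Feder. Lemma 10 combines a sampling argument in the style of [14], the norm sketch of [15], and Newman's reduction of randomness [16].

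*2) Proof techniques for upper bound.* James passes $z$ through a Gaussian channel and delivers the Bayes estimate of $z$. This is a Bayesian version of the scale-and-babble attack of [1], [7]. He sets the noise level in proportion to a running surplus of energy. Below $\lambda_0$ we also use the dependence balance principle of Hekstra and Willems [19]; see [20] for its Gaussian form. We need it along individual sample paths, because James's budget is a hard constraint. Theorem 3 is the symmetrization argument of [6].

## III. Organization of the paper

Sections IV and V fix notation and collect standard facts. Section VI defines the problem, and Section VII explains informally where the formula comes from. Theorem 1 is proved in Section VIII, and Theorems 2 and 3 in Section IX. Section X lists open problems.

## IV. Notation

We write $\log$ for the logarithm to base two, $\|\cdot\|$ for the Euclidean norm, and $y^t=(y_1,\dots,y_t)$. "W.h.p." means with probability $1-o(1)$. The $o(\cdot)$ terms are uniform over the inputs, codes and jammers under discussion.

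For $\lambda>1$, let $S>D>1$ be the unique solution of
$$S+D=4\lambda,\qquad S=\min\{D^2,\,D+1\},\tag{1}$$
and put
$$\Gamma=\frac{S(1+D)}{S+D}.\tag{2}$$
The branch changes when $D^2=D+1$, that is, at $\lambda=\lambda_0$. For $\lambda\le\lambda_0$ we have $S=D^2$ and $\Gamma=D$. For $\lambda\ge\lambda_0$ we have $S=D+1$ and $\Gamma=(D+1)^2/(2D+1)$. In both cases $C(\lambda)=\frac12\log\Gamma$. The function $C$ is continuous on $(1,\infty)$.

## V. Preliminaries

**Fact 5.** Let $U_t$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb EU_t^2=O(\sqrt n)$. Then, over any fixed set of at most $n$ times, $\sum_t(U_t-\mathbb E[U_t|\mathcal F_{t-1}])=o(n)$ w.h.p.

This is Chebyshev's inequality for martingale differences.

**Fact 6.** Let $Y=Z+\sigma g$, where $Z$ is bounded and $g\sim\mathcal N(0,1)$ is independent of $Z$. Let $p$ be the density of $Y$, and put $\bar g(y)=\mathbb E[g|Y=y]$ and $\nu(y)=\operatorname{Var}(g|Y=y)$. Then:

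1. For Lipschitz $f$, $\mathbb E[gf(Y)|Z]=\sigma\,\mathbb E[f'(Y)|Z]$ (Stein [21]).
2. $p'/p=-\bar g/\sigma$ and $\sigma\bar g'=1-\nu$.
3. $-\mathbb E\ln p(Y)\ge\frac12\ln(2\pi e\sigma^2)-\frac12\ln(1-\mathbb E\nu(Y))$.

Item 2 follows by differentiating under the integral. It shows that $Y$ has Fisher information $\mathsf J=(1-\mathbb E\nu)/\sigma^2>0$. Item 3 is then Stam's inequality $h(Y)\ge\frac12\ln(2\pi e/\mathsf J)$ [22].

## VI. Problem formulation

**Definition 7.** In an *adaptive code* of length $n$, Alice holds $W_A$, which consists of a uniform message in $\{1,\dots,M_A\}$ and private coins. Bob holds $W_B$, defined likewise and independent of $W_A$. At time $t$,
$$x_{A,t}=f_{A,t}(W_A,y^{t-1}),\qquad x_{B,t}=f_{B,t}(W_B,y^{t-1}),$$
$$z_t=x_{A,t}+x_{B,t},\qquad y_t=z_t+s_t.$$
Each user's energy $\sum_tx_{\cdot,t}^2$ is at most $nP$ for all data and all output sequences. Each user decodes the other's message from her own data and $y^n$.

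James knows the code. He chooses $s_t$ as a function of $z^t$ and his own coins, subject to $\sum_ts_t^2\le nN$. The *error probability* is the supremum, over his strategies, of the probability that some decoder errs.

A pair $(R_A,R_B)$ is *achievable* if, for every $\varepsilon>0$ and infinitely many $n$, there is a code with $M_A\ge2^{n(R_A-\varepsilon)}$, $M_B\ge2^{n(R_B-\varepsilon)}$ and error probability at most $\varepsilon$. The *symmetric capacity* is the largest $R$ for which $(R,R)$ is achievable.

Two points of comparison with [1] deserve mention. First, James sees the current symbol but not future ones, since those now depend on his own actions. Second, [1] introduces the channel with one jamming signal, and its formal definition allows a separate signal for each receiver. For non-adaptive codes the two conventions give the same capacity. Here the common output is an assumption. Our converses apply to either convention, but our code needs the common output.

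## VII. Beyond non-adaptive capacity: correlated signaling

This section is heuristic and is not used in the proofs.

Suppose that, given the past outputs, the two inputs are jointly Gaussian. Let their sum have variance $SN$ and their difference variance $DN$, so that $S+D=4\,\mathsf{SNR}$. James's best reply is the Gaussian test channel that compresses $z$ to distortion $N$. It leaves each user the rate $\frac12\log\Gamma$, with $\Gamma$ as in (2).

Independent inputs have $S=D$, which gives $\Gamma=\frac12+\mathsf{SNR}$, the value in [1]. But $S+(1+D)$ is fixed, so the product in (2) is largest at $S=D+1$. Some positive correlation therefore always helps.

This correlation has to be created over the channel. Each channel use changes the mutual information between the users, given the outputs, by $\log\Gamma-\frac12\log S$. The change cannot be negative on average, and this forces $S\le D^2$. The two conditions together give (1).

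## VIII. Achievability

Fix $\lambda>1$. For any stretch of time, let $E_J$ be the energy James spends in it. A user's *excess* in that stretch is her energy minus $\lambda E_J$. Excess is additive over disjoint stretches. We shall keep each user's total excess small.

### A. An error-free link

**Lemma 8.** Suppose $|s_t|\le H$ for all $t$, where $H\ge1$. While the other user is silent, either user can send $\ell$ bits without error in $\lceil2(\ell+2+\log H)/\log\lambda\rceil+1$ channel uses. Both users have excess at most $1$.

*Proof.* Let $a=\sqrt\lambda$, and let $T$ be the stated length. Encode the bits as a multiple $x_1\in[0,1)$ of $2^{-\ell}$, and send $x_{t+1}=a(x_t-y_t)=-as_t$. The energy used is at most $1+\lambda E_J$. Also
$$x_1=\sum_{t\le T}a^{1-t}y_t+a^{-T}x_{T+1}.$$
The last term has size at most $a^{1-T}H\le2^{-\ell-2}$, so the listener recovers $x_1$. ∎

We call this the *slow link*.

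### B. Exchange protocols

An *exchange protocol* has two roles, numbered 1 and 2. Each role has a $k$-bit input and private coins, and must output the other role's input. The duration $T$ may vary.

A *strong jammer* knows both inputs, all coins tossed so far, and both current symbols. He has no energy budget and obeys only an amplitude bound $|s_t|\le k^c$. Let $\xi_1,\xi_2$ be the excesses of the two roles over the whole run.

**Definition 9.** A rate $R>0$ is *realizable* if for every $\epsilon>0$ there is a constant $\Xi$ with the following property. For every $c\geq1$ there are exchange protocols, one for each large $k$, such that for all inputs and all strong jammers, w.h.p. as $k\to\infty$, both roles stop at the same time $T$ with correct outputs and
$$T\le k/R+\epsilon(k+E_J),\qquad \xi_1+\xi_2\le\epsilon k,\qquad \xi_1,\xi_2\le\Xi k.\tag{3}$$

Using the slow link once in each direction shows that $\frac14\log\lambda$ is realizable. We now raise this rate to $C(\lambda)$.

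### C. Quantization with side information

**Lemma 10.** Fix $w,L>0$, and let $q=1/(4^w-1)$. For every large $m$ there is a protocol over noiseless links between a sender holding $x\in\mathbb R^m$ and a receiver holding $\hat x\in\mathbb R^m$, with the following properties.

- It uses $O(\log m)$ coins, all tossed by the sender.
- It has three short messages, of $o(m)$ bits in total, after which the sender determines a vector $u$. She then sends one long message of $\lceil mw+2\log m\rceil$ bits.
- For all fixed $x,\hat x,v$ of norm at most $L\sqrt m$, w.h.p. the receiver outputs $u$, and
$$\|u-x\|^2\le q\|x-\hat x\|^2+o(m),\qquad|\langle u-x,v\rangle|=o(m).$$

*Proof.* Rounding $x,\hat x,v$ to the grid $m^{-1}\mathbb Z^m$ changes the quantities above by $O(1)$. We may therefore assume that all three lie on this grid. Let $\Delta=\|x-\hat x\|^2$ and $\theta=\lceil m^{0.9}\rceil$. At first we allow unlimited public randomness.

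Take $\lceil\sqrt m\rceil$ public random sign vectors $\chi_j$. The receiver sends the numbers $\langle\hat x,\chi_j\rangle$, each in $O(\log m)$ bits. The sender computes the average $\hat\Delta$ of $\langle x-\hat x,\chi_j\rangle^2$, which has mean $\Delta$ and variance $O(m^{3/2})$. She sends $\bar\Delta=\lceil\hat\Delta\rceil+3\theta$. W.h.p.,
$$\Delta+2\theta\le\bar\Delta\le\Delta+5\theta.$$
Set $r^2=q\bar\Delta$ and $r'^2=(1+q)\bar\Delta$, so that $(r'/r)^m=2^{mw}$.

Let $c_1,c_2,\dots$ be public independent uniform points in the ball of radius $m$ about the origin. Give each point an independent uniform label of $\lceil mw+2\log m\rceil$ bits. Put $\pi=(r/m)^m$ and $I=\lceil m/\pi\rceil$. The sender takes for $u$ the first point within distance $r$ of $x$, and sends its label. The index of $u$ exceeds $I$ with probability at most $e^{-m}$.

The vector $u-x$ is uniform in a ball of radius $r=O(\sqrt m)$. Its inner products with $v$ and with $x-\hat x$ thus have second moment $O(m)$, and w.h.p. both are at most $\theta$ in size. In that case
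$$\|u-\hat x\|^2\le\Delta+2\theta+r^2\le r'^2.$$
The receiver looks among $c_1,\dots,c_I$ for a point within $r'$ of $\hat x$ that has the announced label. The expected number of false matches is at most $I\pi2^{mw}\cdot2^{-mw}m^{-2}=o(1)$. This proves the claim with public randomness.

There are $2^{O(m\log m)}$ grid triples $(x,\hat x,v)$. Draw $m^2$ independent values of the public randomness. By Hoeffding's inequality and a union bound, we can fix these values so that every triple fails on only an $o(1)$ fraction of them. The sender begins the protocol by choosing one of the values at random and announcing its index. ∎

### D. Code design

If $\lambda>\lambda_0$, then $D^2-D-1>0$, and we set
$$G^2=D^2-1,\qquad\tau=\frac{D}{D^2-D-1},\qquad q=\frac{\tau(1+D)}{2D},\qquad w=\tfrac12\log(1+1/q),$$
$$\gamma_0=\frac1{1+D},\qquad\gamma_+=\frac1{1+\tau},\qquad\gamma_-=\frac D{D+\tau}.$$
Here $1+1/q=(2D+1)(D-1)/(D+1)$. If $\lambda\le\lambda_0$, we set $G^2=D$ and $\tau=q=w=\gamma_0=\gamma_+=\gamma_-=0$. In both cases the gain $G$ exceeds $1$, and substitution gives
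$$\log G-w=C(\lambda),\qquad 2q\big[\gamma_0^2D+(1-\gamma_0)^2\big]=\tau,\tag{4}$$
$$G^2\big[(1-\gamma_+)^2+\gamma_+^2\tau\big]=D,\qquad G^2\big[(1-\gamma_-)^2D+\gamma_-^2\tau\big]=S.\tag{5}$$

**Lemma 11.** If $R$ is realizable, then so is $R'=\log G/(1+w/R)$.

*Proof.* Given $\epsilon$, we shall choose a large constant $K$. Let
$$b=\lfloor K\log G\rfloor-1,\qquad m=\lceil k/b\rceil.$$
Constants in $O(\cdot)$ depend only on $\lambda$ and $R$. Terms $o(m)$ refer to $k\to\infty$ with $K$ and $c$ fixed.

*The protocol.* Role $i$ writes its input as a vector $x_i\in[0,1]^m$ with coordinates in $2G^{-K}\{0,\dots,2^b-1\}$. There are $K$ rounds. Let $L_t=\Theta^{t-1}$, for a constant $\Theta$ chosen below. At the start of round $t$, write $z=x_1+x_2$ and $d=x_1-x_2$. The round has three steps.

1. The roles transmit $x_1$ and $x_2$ in $m$ channel uses. Both project the output onto the ball of radius $2L_t\sqrt m$ about the origin. Call the result $\bar y=z+\bar s$.

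2. This step is skipped if $\lambda\le\lambda_0$. Role 2 forms the prediction $\hat x_1=(1-\gamma_0)(\bar y-x_2)+\gamma_0x_2$, and role 1 forms $\hat x_2$ symmetrically. Then
$$x_1-\hat x_1=\gamma_0d-(1-\gamma_0)\bar s,\qquad x_2-\hat x_2=-\gamma_0d-(1-\gamma_0)\bar s.\tag{6}$$
They run Lemma 10 in both directions with fresh coins. The short messages go over the slow link. The two long messages are exchanged by a protocol realizing $R$, with tolerance $1/K$ and amplitude exponent $2c$. Both roles now know $u_1=x_1+e_1$ and $u_2=x_2+e_2$, where $e_1,e_2$ are the quantization errors.

3. Both roles compute
$$\hat z=(1-\gamma_+)\bar y+\gamma_+(u_1+u_2),\qquad\hat d=\gamma_-(u_1-u_2),$$
and update their vectors to
$$x_1'=G\Big(x_1-\frac{\hat z+\hat d}2\Big),\qquad x_2'=-G\Big(x_2-\frac{\hat z-\hat d}2\Big).$$

When step 2 is skipped, we read $e_1=e_2=0$; the vectors $u_i$ then have coefficient zero. The update interchanges the sum and the difference:
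$$z'=G\big[(1-\gamma_-)d-\gamma_-(e_1-e_2)\big],\qquad d'=-G\big[(1-\gamma_+)\bar s+\gamma_+(e_1+e_2)\big].\tag{7}$$

After round $K$, each role rounds its final vector to the nearest integers and writes them in unary with signs. It sends the length of this string, and then the string, over the slow link.

*Correctness.* Suppose that $\|x_i\|\le L_t\sqrt m$ at the start of round $t$, as is true for $t=1$. Then $z$ lies in the ball of step 1. Hence $\|\bar s\|$ is at most $4L_t\sqrt m$, and is also at most the norm of James's signal in that step.

The vectors $\hat x_i$ have norm at most $3L_t\sqrt m$, so Lemma 10 applies. W.h.p. it succeeds, the inner exchange succeeds, and $\|e_i\|=O(L_t\sqrt m)$. The update is a fixed linear map, so $\|x_i'\|\le L_{t+1}\sqrt m$ for a suitable $\Theta=\Theta(\lambda)$. Since $K$ is constant, all rounds succeed w.h.p.

The initial vector $x_i$ equals a vector known to both roles plus $(\pm G)^{-K}$ times the final one. The rounded final vector thus determines each initial coordinate to within $G^{-K}/2$. This determines the input.

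*Energy.* Let $Z_t,\Delta_t,N_t$ be the squared norms of $z,d,\bar s$ in round $t$. Let $Z_{K+1},\Delta_{K+1}$ refer to the final vectors. Put
$$\tau_t=2q\big[\gamma_0^2\Delta_t+(1-\gamma_0)^2N_t\big].$$
By (6), the parallelogram law and Lemma 10, $\|e_1\|^2+\|e_2\|^2\le\tau_t+o(m)$.

The two roles toss their coins for step 2 independently, after $\bar s$ and $d$ are fixed. James cannot affect $e_1$ or $e_2$, because the slow link is error-free. We may therefore apply Lemma 10 with $v=\bar s$ and with $v=d$. Conditionally on role 2's coins, we may also apply it to $e_1$ with $v=e_2$. W.h.p. all cross terms in the squared norms of (7) are then $o(m)$, and
$$\Delta_{t+1}\le G^2\big[(1-\gamma_+)^2N_t+\gamma_+^2\tau_t\big]+o(m)=a_1N_t+b_1\Delta_t+o(m),$$
$$Z_{t+1}\le G^2\big[(1-\gamma_-)^2\Delta_t+\gamma_-^2\tau_t\big]+o(m)=a_2N_t+b_2\Delta_t+o(m).$$
The coefficients defined by these equalities are nonnegative, and $a_1>0$. Evaluating the linear forms at $(N_t,\Delta_t)=(1,D)$ and using (4) and (5) gives
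$$a_1+b_1D=D,\qquad a_2+b_2D=S.$$
In particular $b_1<1$ and $a_1/(1-b_1)=D$.

Let $E=\sum_{t\le K}N_t$. This is at most James's energy during the $K$ executions of step 1. Summing the two recursions, and using $Z_1,\Delta_1\le4m$, gives
$$\sum_{t\le K+1}\Delta_t\le DE+O(m),\qquad\sum_{t\le K+1}Z_t\le SE+O(m).$$
Since $\|x_1\|^2+\|x_2\|^2=(Z_t+\Delta_t)/2$ and $S+D=4\lambda$, we obtain
$$\sum_{t\le K+1}\big(\|x_1\|^2+\|x_2\|^2\big)\le2\lambda E+O(m).\tag{8}$$

Thus step 1 contributes $O(m)$ in total to $\xi_1+\xi_2$. The $K$ inner exchanges contribute at most $K\cdot O(m)/K=O(m)$, and the slow link contributes $O(K)$. Hence
$$\xi_1+\xi_2\le O(m)=O(k/K).$$
A single role has excess at most $m\sum_tL_t^2+K\Xi'\cdot O(m)+O(K)$, where $\Xi'$ is the constant of the inner protocol. For large $k$ this is at most $\Xi k$, with $\Xi$ independent of $c$ and $k$.

*Time.* Step 1 takes $Km$ channel uses in total, and the short messages take $o(m)$. The inner exchanges take at most $Kmw/R+O(m)+E_J/K$.

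A final vector $x$ has a unary description of length at most
$$3m+\sqrt m\,\|x\|\le3m+m\sqrt K+\|x\|^2/\sqrt K.$$
By (8), sending both descriptions takes $O(m\sqrt K+E_J/\sqrt K)$ channel uses. Finally, $Km=(1+O(1/K))\,k/\log G$. Therefore
$$T\le k/R'+O\big((k+E_J)/\sqrt K\big).$$
All three parts of (3) hold once $K$ is large enough. ∎

### E. Setting the rate

**Proposition 12.** Every rate $0<R<C(\lambda)$ is realizable.

*Proof.* Write $C=C(\lambda)$. By (4), the map in Lemma 11 is
$$\frac1{R'}=\frac1{C+w}+\frac w{C+w}\cdot\frac1R.$$
As a map of $1/R$, this is a contraction with fixed point $1/C$. Starting from $R=\frac14\log\lambda$, finitely many applications therefore exceed any given rate below $C$. A positive rate smaller than a realizable rate is itself realizable. ∎

### F. Assigning roles in secret

We return to the jammer of Definition 7. We extend his strategy by zero after time $n$, and for now we ignore the users' limits on time and energy. His budget gives $|s_t|\le\sqrt{nN}$, so each constant-length message on the slow link takes $O(\log n)$ channel uses.

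Fix an integer $Q$, and put
$$a=n^{3/8},\qquad\delta=1-\lambda^{-1/2},\qquad\ell_0=\lceil2+\delta^{-2}\rceil.$$
The users repeat the following *trial* until it has succeeded $Q$ times.

1. Each user picks one of $\lceil\sqrt n\rceil$ time slots uniformly at random. She sends $a$ in that slot and $0$ in the others.
2. Let $\mathcal L$ be the set of slots whose output exceeds $\delta a$. The trial fails unless $2\le|\mathcal L|\le\ell_0$.
3. Using fresh coins, Alice picks a uniform two-element subset of $\mathcal L$ and announces it over the slow link. Each user then announces whether her own slot belongs to it.
4. The trial succeeds if both answers are yes. After the $j$-th success, a user takes role 1 in epoch $j$ if her slot is the smaller element of the subset, and role 2 otherwise.

A *collision* is a trial in which both users pick the same slot. Without a collision, a successful trial gives the users different roles.

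**Lemma 13.** W.h.p. the procedure ends after $O(n^{1/4})$ trials with no collision. It then takes $o(n)$ channel uses and gives each user excess at most $o(n)$.

*Proof.* Call a trial *cheap* if James spends less than $a^2/\lambda$ during step 1. His budget allows only $O(n^{1/4})$ trials that are not cheap.

In a cheap trial, every jamming symbol in step 1 has size less than $(1-\delta)a$. Both chosen slots therefore lie in $\mathcal L$. Any other element of $\mathcal L$ costs James more than $\delta^2a^2$, so $|\mathcal L|\le\ell_0$. A cheap trial without a collision thus succeeds with probability at least $1/\binom{\ell_0}2$, conditionally on everything before step 3.

It follows that w.h.p. at most $\log n$ such trials occur up to the $Q$-th success. The probability of a collision within $O(n^{1/4})$ trials is $O(n^{-1/4})$. This proves the first claim, and the total time is $O(n^{3/4})$.

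Step 1 adds at most $a^2$ to a user's excess in a cheap trial, and at most zero in any other trial. Her total excess is therefore at most $a^2\log n+O(n^{1/4})=o(n)$. ∎

### G. Bounding probability of error

*Proof of Theorem 1.* Let $0<R_0<C(\mathsf{SNR})$. By continuity, we can choose $\lambda\in(1,P/N)$ and $R$ with $R_0<R<C(\lambda)$. Choose $\epsilon>0$ so that
$$\lambda N+\epsilon R_0<P,\qquad R_0/R+\epsilon(R_0+N)<1.\tag{9}$$
Let $\Xi$ be the constant of Definition 9 for $R$ and $\epsilon$. Fix $Q$, and put $k=\lfloor nR_0/Q\rfloor$.

Each message consists of $Q$ pieces of $k$ bits. The users first run Section VIII-F. In epoch $j=1,\dots,Q$, they exchange their $j$-th pieces using Proposition 12, with their assigned roles and with coins reserved for that epoch. We may take $c=1$, because $\sqrt{nN}\le k$ for large $n$.

Let $\mathcal H$ be the event that the conclusion of Lemma 13 holds and that every epoch ends correctly and satisfies (3). Given the past, James is a particular strong jammer in each epoch. Hence $\Pr[\mathcal H]=1-o(1)$. On $\mathcal H$, the total time is at most
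$$nR_0/R+\epsilon n(R_0+N)+o(n),$$
which is at most $n$ by (9).

It remains to bound each user's energy. Let $\xi_{j,1},\xi_{j,2}$ be the excesses of the two roles in epoch $j$.

*Claim.* Conditionally on $\mathcal H$, Alice's sequence of roles is uniform on $\{1,2\}^Q$ and independent of the array $(\xi_{j,i})$.

Let $\omega\in\mathcal H$ list all messages and coins, including James's. Define $\Psi_j\omega$ by making Alice and Bob exchange their slots in the $j$-th successful trial, their $j$-th message pieces, and their coins for epoch $j$.

By induction on time, $\omega$ and $\Psi_j\omega$ produce the same sequences $z,s,y$. In that trial the same two pulses are sent, the same subset is announced, and both answers are still yes. In epoch $j$ the roles are exchanged together with the inputs and coins, so each role behaves exactly as before. No other transmission depends on the exchanged data except through $y$.

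Thus $\Psi_j$ is an involution of $\mathcal H$. It preserves the array $(\xi_{j,i})$ and flips Alice's role in epoch $j$ only. On the part of $\mathcal H$ where the $j$-th success occurs at a given trial, it permutes independent, identically distributed coordinates. It therefore preserves probability. This proves the claim.

Let $\theta_j$ be $(\xi_{j,1}-\xi_{j,2})/2$ clipped to the interval $[-\Xi k,\Xi k]$. By (3),
$$\xi_{j,1}\le\epsilon k/2+\theta_j,\qquad\xi_{j,2}\le\epsilon k/2-\theta_j.$$
Without clipping, these follow from the bound on $\xi_{j,1}+\xi_{j,2}$. With clipping, they follow from the bounds $\xi_{j,i}\le\Xi k$.

Hence each user's excess over all epochs is at most $\epsilon Qk/2+|\sum_j\pm\theta_j|$. By the claim, the signs are independent and fair given the $\theta_j$. By Chebyshev's inequality, both excesses are at most $\epsilon Qk$, except with probability at most $4\Xi^2/(\epsilon^2Q)$. Each user then spends at most
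$$\lambda nN+\epsilon nR_0+o(n),$$
which is at most $nP$ by (9).

To obtain a valid code, stop the protocol at time $n$, and let a user fall silent if her next symbol would exceed her budget. This changes nothing on the good event just described. The error probability is at most $4\Xi^2/(\epsilon^2Q)+o(1)$. Since $\Xi$ does not depend on $Q$, it can be made arbitrarily small. ∎

**Remark.** Deterministic encoders suffice. Each user's coins can be taken uniform on a set of size $2^{o(n)}$. She can treat them as an extra part of her message and deliver that part at the end over the slow link. This costs $o(n)$ channel uses and $O(1)$ excess.

## IX. Converse

### A. Babble-and-estimate strategy

Fix an integer $K$, and split time into $K$ blocks of length $m=n/K$. If $K$ does not divide $n$, we pad the code with idle channel uses; the resulting $O(1)$ discrepancy in James's budget is absorbed by the slack below.

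Fix a *profile* of constants $\sigma_1,\dots,\sigma_K>0$. At a time $t$ in block $j$, James draws $g_t\sim\mathcal N(0,1)$ and forms
$$\tilde y_t=z_t+\sigma_jg_t.$$
He then chooses $s_t$ so that
$$y_t=\mathbb E[z_t\mid\tilde y^t].$$
The expectation is taken under the law induced by the code and by this same strategy at earlier times. James can compute it, since he knows the code. We ignore his budget until Section IX-C.

The outputs $y^t$ are functions of $\tilde y^t$. Define
$$\mathcal F_t=\sigma(\tilde y^t),\qquad\mathcal G_t=\sigma(W_A,W_B,g^t).$$
The inputs at time $t$ are $\mathcal G_{t-1}$-measurable. Put $\bar g_t=\mathbb E[g_t|\mathcal F_t]$ and $\nu_t=\operatorname{Var}(g_t|\mathcal F_t)$. Let $\kappa_j\in[0,1)$ be the average of $\mathbb E[\nu_t|\mathcal F_{t-1}]$ over block $j$.

Fix $\alpha,\rho\in(0,1)$. Write $\|\cdot\|_j$ for the norm over block $j$, and define the random variables
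$$\zeta_j=\frac{\|z\|_j^2}{m\sigma_j^2},\qquad v_{A,j}=\frac{\|x_A-\rho x_B\|_j^2}{m\sigma_j^2},\qquad v_{B,j}=\frac{\|x_B-\rho x_A\|_j^2}{m\sigma_j^2}.$$
With $p$ denoting densities of $\tilde y=\tilde y^n$, define also
$$\imath=\ln\frac{p(\tilde y|W_A,W_B)}{p(\tilde y)},\qquad\imath_A=\ln\frac{p(\tilde y|W_A,W_B)}{p(\tilde y|W_B)},\qquad\imath_B=\ln\frac{p(\tilde y|W_A,W_B)}{p(\tilde y|W_A)}.$$

### B. Analysis

**Lemma 14.** For a fixed profile, the following hold w.h.p., uniformly over codes.

- (a) For each $j$, $\|s\|_j^2\le m\sigma_j^2\kappa_j+o(n)$.
- (b) For each $j$, $\kappa_j\le\alpha^2\zeta_j+(1-\alpha)^2+o(1)$.
- (c) $\imath\ge-\frac m2\sum_j\ln(1-\kappa_j)-o(n)$.
- (d) $\imath_A\le\frac m2\sum_j\ln(1+v_{A,j})+o(n)$, and likewise for $B$.
- (e) $\imath\le\imath_A+\imath_B+o(n)$.
- (f) If Bob decodes correctly, then $\imath_A\ge\ln M_A-o(n)$. The same holds with the users exchanged.

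*Proof.* We use Fact 6 conditionally on $\mathcal F_{t-1}$, and write $\sigma=\sigma_j$. Two preliminary estimates are needed. Suppose $u_t$ is $\mathcal G_{t-1}$-measurable and $\|u\|^2=O(n)$ always. Then $\mathbb E(\sum_tu_tg_t)^2=O(n)$, so w.h.p.
$$\|u+\sigma g\|_j^2=\|u\|_j^2+m\sigma^2+o(n).\tag{10}$$
Similarly, w.h.p.
$$\ln p(\tilde y|W_A,W_B)=-\frac m2\sum_j\ln(2\pi e\sigma_j^2)+o(n).\tag{11}$$

(a) We have $s_t=\sigma(g_t-\bar g_t)$. Put $U_t=\bar g_t^2+2\nu_t-1$, which is $\mathcal F_t$-measurable. Items 1 and 2 of Fact 6 give
$$\mathbb E[(g_t-\bar g_t)^2|\mathcal G_{t-1}]=\mathbb E[U_t|\mathcal G_{t-1}].$$
Since $\mathbb E[\bar g_t^2+\nu_t|\mathcal F_{t-1}]=1$, we also have $\mathbb E[U_t|\mathcal F_{t-1}]=\mathbb E[\nu_t|\mathcal F_{t-1}]$.

By Jensen's inequality, $(g_t-\bar g_t)^2$ and $U_t$ have bounded second moments. Apply Fact 5 to $(g_t-\bar g_t)^2-U_t$ with the filtration $\mathcal G$, and to $U_t$ with the filtration $\mathcal F$. Adding the two results gives (a).

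(b) Let $f(y)$ be $\alpha$ times the projection of $y$ onto $[-n^{1/8},n^{1/8}]$. The Bayes estimate of $z_t$ is at least as good as $\tilde y_t-f(\tilde y_t)$. Hence, by item 1 of Fact 6,
$$\sigma^2\mathbb E[\nu_t|\mathcal F_{t-1}]\le\sigma^2+\mathbb E\big[f(\tilde y_t)^2-2\sigma^2f'(\tilde y_t)\,\big|\,\mathcal F_{t-1}\big].$$
The variable inside the last expectation is $O(n^{1/4})$. By Fact 5, we may drop that expectation when summing over the block. The same variable is at most
$$\alpha^2\tilde y_t^2-2\alpha\sigma^2\big(1-n^{-1/4}\tilde y_t^2\big).$$
By (10), $\|\tilde y\|_j^2=m\sigma^2(\zeta_j+1)+o(n)$. Therefore $\kappa_j\le1+\alpha^2(\zeta_j+1)-2\alpha+o(1)$, which is (b).

(c) Let $\ell_t=-\ln p(\tilde y_t|\tilde y^{t-1})$. This is bounded below by $\ln(\sqrt{2\pi}\sigma)$. Since $|z_t|\le2\sqrt{nP}$, for $u>0$ we have
$$\Pr[\ell_t>u]\le\Pr\big[|\tilde y_t|>e^{u/2}\big]+2e^{-u/2}\le O(n)e^{-u}+2e^{-u/2}.$$
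So $\mathbb E\ell_t^2=O(\ln^2n)$, and Fact 5 lets us replace each $\ell_t$ by $\mathbb E[\ell_t|\mathcal F_{t-1}]$ in the sum $-\ln p(\tilde y)=\sum_t\ell_t$. Bound each conditional expectation by item 3 of Fact 6. Then use the convexity of $-\ln(1-x)$ within each block, and add (11).

(d) For $\beta\in\{1/n,2/n,\dots,n\}^K$, define a density $q_\beta(\tilde y|W_B)$ as follows. Given the past, $\tilde y_t$ is Gaussian with mean $(1+\rho)x_{B,t}$ and variance $\beta_j$. This is legitimate because $x_{B,t}$ is a function of $(W_B,\tilde y^{t-1})$.

The ratio $q_\beta(\tilde y|W_B)/p(\tilde y|W_B)$ has mean one. By Markov's inequality, w.h.p. all $n^{2K}$ such ratios are at most $e^{\sqrt n}$. By (10),
$$\|\tilde y-(1+\rho)x_B\|_j^2=m\sigma_j^2(1+v_{A,j})+o(n).$$
Choosing $\beta_j$ nearest to $\sigma_j^2(1+v_{A,j})$ gives
$$\ln p(\tilde y|W_B)\ge-\frac m2\sum_j\ln\big(2\pi e\sigma_j^2(1+v_{A,j})\big)-o(n).$$
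Subtract this from (11).

(e) Since $W_A$ and $W_B$ are independent,
$$\mathbb Ee^{\imath-\imath_A-\imath_B}=\int\frac{\mathbb E[p(\tilde y|W_A)]\,\mathbb E[p(\tilde y|W_B)]}{p(\tilde y)}\,d\tilde y=1.$$
Apply Markov's inequality.

(f) This is the standard change of measure, as in [23]. If $\tilde y$ were drawn from $p(\cdot|W_B)$ independently of $W_A$, Bob would be correct with probability at most $1/M_A$. So under the true law, the event that he is correct and $\imath_A\le\ln M_A-\sqrt n$ has probability at most $e^{-\sqrt n}$. ∎

Now fix $\lambda>1$, with $S,D,\Gamma$ as in (1) and (2). Set
$$\alpha=\frac1S,\qquad\rho=\frac{S-D}{S+D},\qquad\frac\mu{1+\mu}=\frac{2(1+D-S)}{1+D},\qquad\Lambda=\frac{(1+\mu)S}{1+D}.$$
If $\lambda\ge\lambda_0$, then $\mu=0$. Otherwise $S=D^2$ with $D>1$, and the third fraction lies in $(0,1)$. Thus $\mu$ is always finite and nonnegative.

**Lemma 15.** For every $\delta>0$ there is $\epsilon\in(0,1)$ with the following property. Let $p,\zeta,\delta'\ge0$ and $\kappa\in[0,1)$ satisfy
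$$v:=(1+\rho)^2p-\rho\zeta\ge0,\qquad\kappa\le\alpha^2\zeta+(1-\alpha)^2+\delta'.$$
Put $x=p/\lambda-\kappa$. Then
$$F:=(1+\mu)\ln(1+v)+\frac\mu2\ln(1-\kappa)\le\ln\Gamma+\frac\Lambda\epsilon\ln(1+\epsilon x)+\delta+\Lambda\delta'.$$

*Proof.* Consider the point
$$\kappa^*=1-1/S,\qquad p^*=\lambda\kappa^*,\qquad\zeta^*=S-1.$$
Here $v^*=\Gamma-1$. Also $F^*=\ln\Gamma$, because either $\mu=0$ or $S=\Gamma^2$.

The hypothesis on $\kappa$ can be written as $\zeta-\zeta^*\ge S^2(\kappa-\kappa^*-\delta')$. Bounding both logarithms in $F$ by their tangents at this point gives
$$F\le\ln\Gamma+\frac{1+\mu}\Gamma\Big[(1+\rho)^2(p-p^*)-\rho S^2(\kappa-\kappa^*-\delta')\Big]-\frac{\mu S}2(\kappa-\kappa^*).$$
The definitions give
$$\frac{(1+\mu)(1+\rho)^2}\Gamma=\frac\Lambda\lambda,\qquad\frac{(1+\mu)\rho S^2}\Gamma=\Lambda(S-D),\qquad\frac{\mu S}2=\Lambda(1+D-S).$$
Since $S-D\le1$, it follows that
$$F\le\ln\Gamma+\Lambda x+\Lambda\delta'.\tag{12}$$
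Moreover $x\ge-1$ and $v\le4p\le4\lambda(x+1)$, so
$$F\le(1+\mu)\ln\big(1+4\lambda(x+1)\big).\tag{13}$$

As $\epsilon\downarrow0$, the function $\phi_\epsilon(x)=\epsilon^{-1}\ln(1+\epsilon x)$ increases to $x$, uniformly on compact sets. Fix $\epsilon_0<\min\{1,\Lambda/(1+\mu)\}$. For some $x_0$, the right side of (13) is at most $\Lambda\phi_{\epsilon_0}(x)$ whenever $x\ge x_0$. Choose $\epsilon\le\epsilon_0$ so that $\Lambda x\le\Lambda\phi_\epsilon(x)+\delta$ on $[-1,x_0]$. Now use (12) for $x\le x_0$ and (13) for $x\ge x_0$. ∎

### C. Meeting James' power constraint

*Proof of Theorem 2.* Fix $\lambda>P/N$ and $\delta>0$, and take $\epsilon$ from Lemma 15. Choose $\eta>0$ small and $K$ large, so that
$$\frac P\lambda+\frac1K<N,\qquad\frac\Lambda\epsilon\Big(\frac{\ln(1+KP/\lambda)}K+\eta\Big)\le\delta.\tag{14}$$
For any profile, define
$$p_j=\frac{\|x_A\|_j^2+\|x_B\|_j^2}{2m\sigma_j^2},\qquad v_j=\frac{v_{A,j}+v_{B,j}}2,\qquad x_j=\frac{p_j}\lambda-\kappa_j.$$
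Expanding the squares gives $v_j=(1+\rho)^2p_j-\rho\zeta_j$. The users' power constraints give $\sum_j\sigma_j^2p_j\le KP$.

*The surplus rule.* James would like to keep a surplus $B_j$, starting from $B_1=1$, and to use $\sigma_j^2=\epsilon B_j$ in block $j$. The next value $B_{j+1}$ should be the largest integer power of $1+\eta$ that does not exceed
$$B_j(1+\epsilon x_j)=B_j+\sigma_j^2p_j/\lambda-\sigma_j^2\kappa_j.\tag{15}$$
Along any run that obeys this rule,
$$\Big(\frac{1-\epsilon}{1+\eta}\Big)^K\le B_j\le1+\frac{KP}\lambda.$$
So $(B_1,\dots,B_K)$ lies in a finite set $\mathcal B$ that depends neither on $n$ nor on the code.

James does not observe $p_j$, so he cannot follow the rule. He guesses its outcome instead. For $B\in\mathcal B$, let $\Pr_B$ be the law under the fixed profile $\sigma_j^2=\epsilon B_j$. Let $\mathcal E_B$ be the event that, for every $j<K$, the guessed $B_{j+1}$ is the value that (15) prescribes.

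The law of the first $j$ blocks depends only on $B_1,\dots,B_j$. If the guesses up to $B_j$ are right, exactly one value of $B_{j+1}$ is right. Summing over $B_K$, then over $B_{K-1}$, and so on, therefore gives
$$\sum_{B\in\mathcal B}\Pr\nolimits_B[\mathcal E_B]=1.$$
James uses a profile with $\Pr_B[\mathcal E_B]\ge1/|\mathcal B|$, and stops jamming if he is about to exceed his budget. This is an admissible strategy.

On $\mathcal E_B$, define $B_{K+1}$ by the same rule. Summing (15), and separately summing its logarithm, gives
$$\sum_j\sigma_j^2\kappa_j\le1+\frac{KP}\lambda,\qquad\sum_j\ln(1+\epsilon x_j)\le\ln\Big(1+\frac{KP}\lambda\Big)+K\eta.\tag{16}$$
Suppose that the conclusions of Lemma 14 also hold. By (a), (14) and (16), James's total energy is at most $n(P/\lambda+1/K)+o(n)\le nN$. He then never has to stop.

*The sum rate.* Suppose the code has error probability below $1/(2|\mathcal B|)$, and $n$ is large. Then there is an outcome on which $\mathcal E_B$ holds, (a)–(f) hold, and both decoders are correct. On that outcome,
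$$
\begin{aligned}
\ln(M_AM_B)&\le\imath_A+\imath_B+o(n)\\
&\le(1+\mu)(\imath_A+\imath_B)-\mu\imath+o(n)\\
&\le m\sum_j\Big[(1+\mu)\ln(1+v_j)+\frac\mu2\ln(1-\kappa_j)\Big]+o(n)\\
&\le n(\ln\Gamma+2\delta)+o(n).
\end{aligned}
$$
The first line uses (f), and the second uses (e). The third uses (c), (d) and the concavity of the logarithm. The last uses (b), Lemma 15, (16) and (14).

Letting $\delta\downarrow0$ gives $R_A+R_B\le\log\Gamma=2C(\lambda)$. Now let $\lambda\downarrow P/N$.

*The individual rates.* If $P/N\ge\lambda_0$, then $\mu=0$. Repeat the argument with
$$p_j=\frac{\|x_A\|_j^2+\rho\|x_B\|_j^2}{(1+\rho)m\sigma_j^2},\qquad v_j=v_{A,j}.$$
We still have $v_j=(1+\rho)^2p_j-\rho\zeta_j$ and $\sum_j\sigma_j^2p_j\le KP$. By (f) and (d),
$$2\ln M_A\le m\sum_j\ln(1+v_j)+o(n)\le n(\ln\Gamma+2\delta)+o(n).$$
Hence $R_A\le C(\mathsf{SNR})$. The bound on $R_B$ is symmetric. ∎

### D. Symmetrization

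*Proof of Theorem 3.* James draws an independent copy $W_A'$ of $W_A$ and sends $s_t=f_{A,t}(W_A',y^{t-1})$. He knows $y^{t-1}$, and his energy is at most $nP\le nN$.

The output sequence is unchanged when $W_A$ and $W_A'$ are exchanged. Whenever the two messages differ, Bob's decision is wrong for at least one of the two equally likely orders. His error probability is therefore at least $\frac12(1-1/M_A)$. The same argument applies to the other direction. ∎

### E. Some remarks

1. The gain over [1] comes from adaptation, and not from making James causal. To see this, take a non-adaptive code and $N<P$. Let James send $-\alpha(z_t-\mathbb Ez_t)$ plus independent Gaussian noise of variance $(1-\varepsilon)N-2\alpha^2P$, where $\alpha=N/2P$. This is the attack of [1], and it is causal.

   The two codewords are independent, so James's expected energy is at most $(1-\varepsilon)nN$. By Markov's inequality, he stays within budget with probability at least $\varepsilon$. Each receiver faces a Gaussian channel whose SNR tends to $P/N-\frac12$ as $\varepsilon\downarrow0$. The strong converse for that channel [24] gives the bound $\frac12\log(\frac12+\mathsf{SNR})$. The attack of [1] for $\mathsf{SNR}<4/3$ can also be run symbol by symbol.

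2. Proposition 12 holds against a jammer who knows both messages. The fact that James sees only $x_A+x_B$ is used once, in the claim of Section VIII-G, to split the total energy evenly between the users.

## X. Concluding remarks and open problems

For equal powers, a common output and a causal jammer, we have determined the symmetric and sum capacities of the adaptive two-way adversarial channel at every SNR. Several questions remain open.

- For $1<\mathsf{SNR}<\lambda_0$, we have not determined whether one user can exceed $C(\mathsf{SNR})$ at the other's expense.
- With unequal powers, the users can no longer share the two roles evenly, and our code does not apply as it stands.
- If James may send a different signal to each receiver, Theorems 2 and 3 still hold. The users then lose their common view of the past, and we do not know the capacity.
- The quantizer of Lemma 10 needs exponential time. It is used only when $\mathsf{SNR}>\lambda_0$. An efficient replacement would be the main step toward efficient capacity-achieving codes in that range.
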